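# PLAN EXACTLY AND ASK LESS: TIGHT ORACLE BOUNDS FOR DETERMINISTIC POLICIES IN FINITE RUNTIME-AWARE MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exact best-in-class planning in runtime-aware MDPs (RAMDPs), where rewards are discounted by the time a policy spends computing. The known halting algorithm uses a *witness oracle*, which finds a policy with prescribed action–runtime pairs, together with unboundedly many calls to two uncomputable oracles. How far these can be relaxed was left open. We answer this for deterministic, walltime-independent policies in every finite MDP with rational data and nonnegative rewards. The answer is governed by a *depth* $d$, which is at most the number of states. A planner with the witness oracle and $k$ yes/no calls to a further oracle of its choice can guarantee success probability $\min\{1,2^k/(d+1)\}$ over all policy classes, and no more. Thus $\lceil\log_2(d+1)\rceil$ calls are sufficient and necessary. They are necessary even for choosing the cutoff time of one program. We also show that for $d\ge1$ the attainable values, listed from best to worst, have order type $\omega^d+1$.

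## 1 INTRODUCTION

We study how much uncomputable information is needed to find the best variable-compute policy in a class. Anonymous (2027) introduced RAMDPs and gave two planners for finite state spaces in their §E. Their Algorithm 2 raises a runtime budget forever and is correct in the limit. Their Algorithm 3 halts, but in every round it consults a Coverage oracle and a Runtime oracle, in addition to a Witness oracle. They show that some uncomputable help is unavoidable and ask whether the oracles can be relaxed.

For intuition, consider a solver that faces one of $m$ equally likely puzzles, and suppose we must choose when to cut it off. We cannot tell whether an unfinished run will ever finish. However, if we are told *how many* of the $m$ runs finish, we can wait for exactly those, so $\lceil\log_2(m+1)\rceil$ bits suffice. A general policy class looks much harder. Its members can trade runtime in one state against reward in another, and the best policy found so far can be overtaken arbitrarily many times. We show that, for every MDP in our setting, general classes need exactly as many bits as the hardest cutoff problems.

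**Related works.** The closest results are Proposition 26 and Theorems 29 and 33 of Anonymous (2027), which build on policy-class value iteration (Lu et al., 2018). They do not bound the number of oracle calls or policy changes, and we know of no later work that does. Other recent theory asks what extra or adaptive computation can achieve (Ghugare et al., 2026; Rusch et al., 2026; Salla & Stepputtis, 2026). Leike & Hutter (2015) classify the uncomputability of optimal agents in general environments, whereas our environment is finite and known.

Several of our tools are classical. Binary search on a number of halting computations comes from the theory of bounded queries (Beigel et al., 1993). Ziegler (2012) proves tight bounds on discrete advice in linear algebra using nested limits, and Pitt (1989) relates success probabilities to teams of learners. Ordinal bounds on changes of hypothesis are due to Freivalds & Smith (1993), and Luo & Schulte (2005) connect them to iterated limit points. Our subsequence argument follows Sierpiński's for sums of unit fractions (see Nathanson, 2017), and our gap bound separates small from large coordinates in the manner of Rackoff (1978). The new ingredients are the depth of an MDP and a planning rule that reduces arbitrarily many competing policies to truncations of a single one.

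**Contributions.** All results concern deterministic, walltime-independent policies in finite MDPs with rational data and nonnegative rewards.

- We define the depth $d$ (§2) and show that it determines the order type of the attainable values (§3).
- We give a planner that uses only Witness and announces at most $d+1$ policies, the last of which is optimal. The earlier limiting algorithm can output an Ackermannian number of policies at consecutive budgets (§4).
- We determine the exact trade-off between extra oracle calls and success probability, for every such MDP. Unlimited access to Coverage only replaces $d+1$ by $d$ (§5).
- With strictly positive rewards and always-halting policies, Witness alone suffices. Even then, a deterministic black-box planner can need $2^{n-1}-1$ calls on an $n$-state MDP with at most three policies (§5).

## 2 PROBLEM SETTING (TABLES, DEPTH, AND ORACLES)

We first describe policies by their behavior, then define the depth and the oracles. (All proofs are in §A.)

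**Runtime-aware MDP.** Throughout, $\mathsf M=(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ has $n$ states, finitely many actions, rewards in $[0,1]$, discount $\gamma\in(0,1)$, and initial distribution $\mu$. All its entries are rational.

A deterministic, walltime-independent policy is described by its *table*, a partial map $p$ from $\mathcal S$ to $\mathcal A\times\mathbb N_+$. Here $p(s)=(a,c)$ means that the policy outputs $a$ after $c$ compute steps, and $p(s)$ is undefined if it never halts at $s$. Write $(A_h,C_h)=p(S_h)$, and let $\tau$ be the first step at which $S_h\notin\operatorname{dom}p$. The value of $p$ is

$$v(p):=\mathbb E\Big[\sum_{h<\tau}\gamma^{C_0+\dots+C_h}\,r(S_h,A_h)\Big].$$

This rational number can be computed by solving a linear system. We write $p\subseteq q$ if $q$ extends $p$, and $\|p\|$ for the sum of the runtimes in $p$. The *truncation* $p|_C$ keeps the entries with runtime at most $C$.

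**Lemma 1** (Extending a table). Let $p\subseteq q$. (i) If every entry of $q\setminus p$ has runtime at least $c$, then $0\le v(q)-v(p)\le\gamma^c/(1-\gamma)$. (ii) Whether $v(q)>v(p)$ depends only on the domains and actions of the two tables, and not on their runtimes.

**Definition 2** (Depth). An *improving chain* of length $j$ is a sequence of tables $p_0\subset\dots\subset p_j$ with $v(p_0)<\dots<v(p_j)$. The *depth* $d$ of $\mathsf M$ is the greatest length of such a chain.

The depth does not depend on any policy class, and $d\le n$. A longest chain can always be started at the empty table.

**Example 3. Depth under dense and sparse rewards.** Consider a deterministic cycle of $n$ states with reward one everywhere. Assigning the states in the order they are visited improves the value each time, so $d=n$. Now consider a deterministic puzzle with $m$ start states whose only reward ends the episode. Along a chain, each start state contributes nothing until its path to the reward is fully assigned, and a fixed amount afterwards. Hence $d\le m$, however large the state space is.

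**Policy classes and oracles.** A class $\Pi$ is a nonempty set of named policies, and we identify a policy with its table when taking values. Let $V^*:=\sup_{\pi\in\Pi}v(\pi)$, and call $\pi\in\Pi$ *optimal* if $v(\pi)=V^*$. Let $\Pi(C)$ contain the policies whose finite runtimes are all at most $C$. We use two oracles of Anonymous (2027).

- $\mathsf{Witness}(q)$ returns a policy of $\Pi$ that extends the table $q$, or reports that there is none. In the first case $q$ is *feasible*. Our lower bounds also allow a query to demand non-halting at chosen states, but our algorithms never do so.
- $\mathsf{Coverage}(C)$ reports whether $\Pi(C)$ realizes all the occupancy measures of $\Pi$. The occupancy measure of a table lists $\sum_h\gamma^h\,\mathbb P(h<\tau,S_h=s,A_h=a\mid S_0=s_0)$ for all $(s_0,s,a)$, so it ignores the finite runtimes.

Their third oracle, Runtime, certifies that policies outside $\Pi(C)$ offer no improvement in runtime. Note that a Witness constraint fixes an action *together with its runtime*, as their constraints $[s\mapsto(a,c)]$ do. The queries our algorithms make are often computable. For a recurrent architecture built from sums, products, ReLUs, and an argmax, extending a given table is a semialgebraic condition on the parameters, and is therefore decidable (Tarski, 1951).

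**Planners** are Turing machines that know $\mathsf M$ and may toss fair coins. A planner *succeeds* if it halts and names an optimal member of $\Pi$. A *$k$-call planner* uses Witness freely and asks at most $k$ yes/no questions of an extra oracle. The designer chooses this oracle, and its answers may depend arbitrarily on $\mathsf M$ and $\Pi$. A *limiting planner* is deterministic and may run forever. It announces finitely many members of $\Pi$, the last of which must be optimal.

## 3 WHICH VALUES CAN A POLICY ATTAIN?

An ordinary finite MDP has finitely many deterministic stationary policies. With runtimes, the set $\mathcal V:=\{v(p):p\text{ is a table}\}$ is infinite unless $d=0$, in which case $\mathcal V=\{0\}$. Its order type depends only on the depth.

**Theorem 4** (Order type of the values). Every nonempty subset of $\mathcal V$ has a largest element, so every class has an optimal policy. If $d\ge1$, then $\mathcal V$, listed in decreasing order, has order type $\omega^d+1$.

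For example, if a single decision earns reward one and ends the episode, the values are $\gamma>\gamma^2>\dots>0$, of type $\omega+1$. In general, values accumulate only from above, so there is an empty interval just below each of them. We can bound its width.

Let $\beta$ be the denominator of $\gamma$, and let $B$ be a common denominator of $P$, $r$, and $\mu$. Define

$$K:=B(2B)^n,\qquad \lambda:=\frac{\log\beta}{\log(1/\gamma)}\ge1,\qquad b:=\log_\beta\frac{2K^2}{1-\gamma},\qquad G(p):=\lambda(1+\lambda)^n(\|p\|+b).$$

**Lemma 5** (Gap below a value). For any tables with $v(q)<v(p)$, we have $v(p)-v(q)\ge\gamma^{G(p)}/(1-\gamma)$.

The bound does not depend on the runtimes of $q$, so it applies to all inferior policies at once.

## 4 PLANNING WITH FEW ANNOUNCEMENTS

A natural planner announces every improvement it finds. Ours waits until the best value leads the next one by more than longer computations could add. Let $\varepsilon_C:=\gamma^{C+1}/(1-\gamma)$.

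**Margin planner.** For $C=1,2,\dots$:

1. Use Witness to find the set $\mathcal T_C$ of feasible tables with all runtimes at most $C$.
2. Compute the *level* $L_C:=\max_{p\in\mathcal T_C}v(p)$.
3. Call $C$ *clear* if no table in $\mathcal T_C$ has value in $[L_C-\varepsilon_C,\,L_C)$.
4. If $C$ is clear and $L_C$ exceeds the level of every earlier announcement, announce $\mathsf{Witness}(p)$ for some $p\in\mathcal T_C$ of value $L_C$.

Step 1 takes at most $(1+|\mathcal A|C)^n$ calls. The planner does not need to know $d$.

**Theorem 6** (At most $d+1$ announcements). For every class $\Pi$ and every optimal $\pi^*\in\Pi$, the margin planner makes between $1$ and $d+1$ announcements. The last is optimal and is made at a budget $C\le\lceil G(\pi^*)\rceil$.

The reason is that the truncation $\pi^*|_C$ is always within $\varepsilon_C$ of the lead, so at a clear budget it must tie for the lead. The announced levels are therefore the values of one improving chain, even when the announced policies are unrelated to each other. For a fixed MDP, the final budget is linear in the runtime of $\pi^*$.

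For comparison, Algorithm 2 of Anonymous (2027) outputs a best member of $\Pi(C)$ at each budget. Let $F_0(x)=x+1$, and let $F_{j+1}(x)$ be the result of applying $F_j$ to $x$ a total of $x+1$ times. The function $n\mapsto F_{n-2}(n)$ has Ackermannian growth.

**Proposition 7** (Long runs of improvements). For each $n\ge2$, there are an $n$-state MDP and a finite class on which that algorithm outputs a strictly better policy at each of $F_{n-2}(n)$ consecutive budgets, starting at $C=n+1$.

On the same instance, the margin planner announces at most $n+1$ policies.

## 5 HOW FAR CAN THE ORACLES BE RELAXED?

We address three questions. **(Q1:)** How many extra calls does a halting planner need? **(Q2:)** When it needs none, is planning cheap? **(Q3:)** What is lost without Witness?

**The number of extra calls.** A *cutoff class* has the form $\{\pi|_\theta:\theta\in\mathbb N\}$ for a single program $\pi$. The planner must name a cutoff $\theta$, and a computation that exceeds it earns nothing further. Our main result answers **Q1**.

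**Theorem 8** (Exact oracle trade-off). Fix any $\mathsf M$ as in §2, with depth $d$, and any $k\ge0$.

1. Some $k$-call planner succeeds with probability at least $\min\{1,2^k/(d+1)\}$ on every class. It is deterministic when $2^k\ge d+1$. If Witness is given as a program, the extra oracle can be the halting problem.
2. Every $k$-call planner succeeds with probability at most $2^k/(d+1)$ on some cutoff class. This holds even if it receives the source code of $\pi$ and of an always-terminating Witness.
3. If $d\ge1$ and Coverage may also be called freely, the best success probability that can be guaranteed over all classes is exactly $\min\{1,2^k/d\}$.

Hence Coverage and Runtime can together be replaced by $\lceil\log_2(d+1)\rceil\le\lceil\log_2(n+1)\rceil$ yes/no answers, and no choice of oracle reduces this number. The count involves neither the size of the class nor its runtimes. By part 3, Witness and Coverage suffice without Runtime exactly when $d\le1$.

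In the construction for part 2, every suboptimal cutoff misses a rewarded path that the optimal one completes. Non-halting policies are not essential: if $\mathsf M$ has a zero-reward action that stays in place at every state, the policy can play it upon reaching the cutoff (§A.6). The theorem also shows that Theorem 6 is tight.

**Corollary 9** (The margin planner is optimal). For every $\mathsf M$, any limiting planner that uses only Witness and is correct on all classes makes at least $d+1$ announcements on some class.

**Positive rewards.** Call $\Pi$ *total* if its policies halt at every state. The next result gives a case in which no extra oracle is needed, and answers **Q2** negatively.

**Theorem 10** (No extra oracle, but exponential look-ahead).

1. If all rewards are strictly positive and $\Pi$ is total, a deterministic planner using only Witness succeeds. It queries no runtime above $\lceil G(\pi^*)\rceil$, for any optimal $\pi^*$.
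2. For each $n\ge2$, there is an $n$-state, two-action MDP with $\gamma=1/2$, strictly positive rewards, and $B=2^{n-1}$, with the following property. Suppose a deterministic planner accesses the class only through Witness and succeeds on all total classes of at most three policies. Then, on a class whose optimal policy has runtime one everywhere, it makes at least $2^{n-1}-1$ calls and queries the runtime $2^{n-1}-1$.

On that class, the bound in part 1 is $O(n^22^n)$. The required look-ahead is thus determined up to a factor $O(n^2)$.

**Planning without Witness.** Suppose the class is an infinite list of black-box programs, possibly with repetitions, and the planner can only run them for finitely many steps. Following Freivalds & Smith (1993), a limiting planner has *ordinal bound* $\alpha$ if its announcements carry strictly decreasing tags from a fixed well-order of type $\alpha+1$ with decidable comparisons. For finite $\alpha$, this just means at most $\alpha+1$ announcements.

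**Theorem 11** (Ordinal bound without oracles). Let $d\ge1$. In this black-box model, some limiting planner is correct on every list with ordinal bound $\omega^d$. None is correct on every list with a smaller bound.

Identification in the limit therefore needs no oracle at all. The answer to **Q3** is that removing Witness raises the optimal bound from $d$ to $\omega^d$.

## 6 CONCLUSIONS

In our setting, one integer $d\ge1$ describes exact runtime-aware planning under three kinds of access. The optimal ordinal bound is $\omega^d$ when policies can only be run, and $d$ with Witness (§§4, 5). Halting with an optimal policy then costs $\lceil\log_2(d+1)\rceil$ further bits (§5). Each bound is tight for every MDP, in the worst case over classes.

**Limitations and future work.** Our results concern exact optimality. For additive error $\varepsilon$, Witness alone suffices, since one can stop as soon as $\varepsilon_C\le\varepsilon$. The lower bounds do not cover a stronger oracle that fixes an action while leaving its finite runtime unspecified, which is itself undecidable in general. With negative rewards or stochastic halting, a class may have no optimal policy, and our arguments do not apply. It would be interesting to find practical architectures whose structure lowers the bounds of Theorems 8 and 10.

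## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. Beyond textbook facts, §A uses Kleene's recursion theorem and one result of Figueira et al. (2011), both stated where they are needed.

## A DETAILED PROOFS

### A.1 Proof of Lemma 1

Expand $v(q)$ as a sum over finite paths $s_0,\dots,s_h$ inside $\operatorname{dom}q$. A path contributes its probability, times its last reward, times $\gamma$ raised to its total runtime. All terms are nonnegative, and $v(p)$ is the part of the sum coming from paths inside $\operatorname{dom}p$.

Each remaining path with $h+1$ states has total runtime at least $c+h$. For a fixed $h$, the path probabilities sum to at most one. The difference is therefore at most $\sum_h\gamma^{c+h}$, which proves (i). It is positive exactly when some remaining path has positive probability and a positive last reward, which proves (ii). □

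### A.2 Proof of Theorem 4

We first show that every sequence of tables has a subsequence $(p_i)$ and a table $p$ such that

$$p\subseteq p_i\ \text{ for all } i,\qquad v(p_i)\to v(p).\tag{1}$$

Treat the states in turn. If some entry $(a,c)$ occurs infinitely often at the state, keep only those tables and put that entry in $p$. Otherwise leave $p$ undefined there. In the latter case the runtime at that state tends to infinity, counting undefined entries as infinite, because $\mathcal A$ is finite. Lemma 1(i) now gives (1).

It follows that $\mathcal V$ is compact. It also contains no strictly increasing sequence, since the limit in (1) is at most every term. Thus every nonempty subset has a largest element.

We now identify the limit points. Let $\mathcal V_j$ be the set of values of tables that start an improving chain of length $j$, so that $\mathcal V_0=\mathcal V$. We claim that $\mathcal V_{j+1}$ is the set of limit points of $\mathcal V_j$.

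Suppose $v(p_i)\to x$, where $v(p_i)\ne x$ and each $p_i$ starts a chain of length $j$. Passing to a subsequence, (1) gives $p\subseteq p_i$ with $v(p)=x<v(p_i)$. Placing $p$ before the chain of $p_i$ shows that $x\in\mathcal V_{j+1}$.

Conversely, let $p\subset q_0\subset\dots\subset q_j$ be an improving chain. In each of $q_0,\dots,q_j$, change the runtimes outside $\operatorname{dom}p$ to $t$. By Lemma 1(ii), the chain remains improving. The modified $q_0$ therefore has a value in $\mathcal V_j$ that exceeds $v(p)$. By Lemma 1(i), this value tends to $v(p)$ as $t\to\infty$. The claim follows.

Let $d\ge1$. The empty table starts a chain of length $d$. No table of positive value does, since placing the empty table before it would give a longer chain. Hence $\mathcal V_d=\{0\}$.

On a compact subset of $\mathbb R$, the usual topology is the order topology. Listing $\mathcal V$ in decreasing order therefore gives a homeomorphism with an ordinal interval $[0,\alpha]$, where $\alpha$ is the position of the value $0$. Taking limit points $d$ times in this interval leaves exactly its ordinals of the form $\omega^d\cdot\eta$ with $\eta\ge1$. Only $\alpha$ remains, so $\alpha=\omega^d$. □

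### A.3 Proof of Lemma 5

We first show that $v(p)$ has denominator at most $K\beta^{\|p\|}$. On $\operatorname{dom}p$, let $Q$ be the substochastic transition matrix, $\bar r$ the reward vector, and $X$ the diagonal matrix with entries $\gamma^{c_s}$, where $c_s$ is the runtime at $s$. The state values solve $(I-XQ)V=X\bar r$.

The eigenvalues of $XQ$ lie in the open unit disk, so $0<|\det(I-XQ)|\le2^n$. Multiplying row $s$ by $B\beta^{c_s}$ gives an integer system whose determinant has absolute value at most $(2B)^n\beta^{\|p\|}$. By Cramer's rule, this determinant is a common denominator for $V$. Averaging over $\mu$ costs one more factor of $B$.

Now sort the runtimes of $q$ as $c_1\le\dots\le c_m$, and set $c_{m+1}=\infty$. For $0\le i\le m$, let $q_i$ keep the first $i$ entries, and let $z_i:=b+\|p\|+c_1+\dots+c_i$. Since $v(q_i)\le v(q)<v(p)$, the denominator bound gives

$$v(p)-v(q_i)\ \ge\ \frac1{K^2\beta^{\|p\|+\|q_i\|}}\ =\ \frac{2\gamma^{\lambda z_i}}{1-\gamma},$$

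where we used $\gamma^\lambda=1/\beta$ and the definition of $b$.

Take the first $i$ with $c_{i+1}\ge\lambda z_i$. Lemma 1(i) gives $v(q)-v(q_i)\le\gamma^{\lambda z_i}/(1-\gamma)$, and hence

$$v(p)-v(q)\ge\frac{\gamma^{\lambda z_i}}{1-\gamma}.$$

For each $j<i$ we have $z_{j+1}=z_j+c_{j+1}<(1+\lambda)z_j$. Therefore $\lambda z_i\le\lambda(1+\lambda)^nz_0=G(p)$. □

### A.4 Proof of Theorem 6

Every feasible table is extended by a policy of at least the same value, so $L_C\le V^*$. The table $\pi^*|_C$ belongs to $\mathcal T_C$, and Lemma 1(i) gives

$$L_C\ \ge\ v(\pi^*|_C)\ \ge\ V^*-\varepsilon_C\ \ge\ L_C-\varepsilon_C.$$

Consequently,

$$v(\pi^*|_C)=L_C\quad\text{at every clear budget } C.\tag{2}$$

Suppose announcements occur at $C_1<\dots<C_N$. Their levels strictly increase, so by (2) the tables $\pi^*|_{C_1}\subset\dots\subset\pi^*|_{C_N}$ form an improving chain. Thus $N\le d+1$.

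Now let $C\ge G(\pi^*)$. Since $G(\pi^*)\ge\|\pi^*\|$, the table of $\pi^*$ lies in $\mathcal T_C$, and $L_C=V^*$. By Lemma 5, every smaller value falls short of $V^*$ by at least $\gamma^C/(1-\gamma)>\varepsilon_C$. So $C$ is clear.

An announcement at level $V^*$ is therefore made by budget $\lceil G(\pi^*)\rceil$. The announced policy extends a table of value $V^*$ and is optimal. No later level is higher. □

### A.5 Proof of Proposition 7

Take the one-action cycle $1\to2\to\dots\to n\to1$, started at state $1$, with reward one and $\gamma=1/2$. The value of the runtimes $(c_1,\dots,c_n)$ has a nonterminating binary expansion, with ones at positions $c_1,\ c_1+c_2,\dots$, continued periodically. A lexicographically smaller runtime vector therefore has a strictly larger value.

Figueira et al. (2011, Proposition 6.3, with the successor function as control) prove the following. For $j\ge1$ and $t\ge0$, there is a strictly lexicographically decreasing sequence $x_0,x_1,\dots$ in $\mathbb N^j$, of length $F_{j-1}(t)$, with $\|x_i\|_\infty\le t+i$.

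Take $j=n-1$ and $t=n$. Give policy $i$ the runtimes $x_i+(1,\dots,1)$ at the first $n-1$ states, and runtime $n+1+i$ at the last. Let the class consist of these policies and the empty table. Policy $i$ enters $\Pi(C)$ exactly at $C=n+1+i$, and it is better than all earlier members. □

### A.6 Proof of Theorem 8

**Part 1.** Let $N\in\{1,\dots,d+1\}$ be the number of announcements of the margin planner. Choose a uniformly random set $J\subseteq\{1,\dots,d+1\}$ of size $\min\{2^k,d+1\}$. Binary search with at most $k$ questions of the form "is $N\ge j$?" finds the largest $j\in J$ with $j\le N$, if there is one. Run the margin planner until its $j$th announcement and return that policy.

This succeeds whenever $N\in J$, which has the claimed probability. No randomness is used if $2^k\ge d+1$. If Witness is a program, each question asks whether a specific computation halts.

**Part 2.** It suffices to treat $k=0$. Indeed, replacing the $k$ oracle answers by coin tosses gives a $0$-call planner that retains at least a $2^{-k}$ fraction of the success probability on every class. We may also assume $d\ge1$.

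*The classes.* Fix an improving chain $\emptyset=q_0\subset\dots\subset q_d$, and let $E_j:=\operatorname{dom}q_j\setminus\operatorname{dom}q_{j-1}$. Let $(\varphi_e)$ be a standard enumeration of the partial computable functions.

For $j=1,\dots,d$ in turn, a machine $T_e$ computes $\varphi_e(j)$, waits more than $\varphi_e(j)$ further steps, and emits a signal. Let $t_j$ be the time of the $j$th signal, with $t_0=0$. Thus $t_j$ is finite exactly when $\varphi_e(1),\dots,\varphi_e(j)$ are all defined, and in that case $t_j>\max\{t_{j-1},\varphi_e(j)\}$.

The program $\pi^e$ runs $T_e$, one machine step per compute step. At a state in $E_j$, it outputs the action prescribed by $q_d$ at time $t_j$. At states outside $\operatorname{dom}q_d$, it never halts. Let $\Pi_e$ be its cutoff class.

If exactly $j$ signals occur by time $\theta$, then $\pi^e|_\theta$ has the domain and actions of $q_j$. Let $m$ be the total number of signals. Lemma 1(ii) shows that

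$$\text{the cutoff }\theta\text{ is optimal}\iff\theta\ge t_m.\tag{3}$$

*Witness is computable.* Let $C$ be the largest finite runtime in a query, or zero if there is none. If a cutoff $\theta>C$ satisfies the query, so does the cutoff $C$: truncation preserves both the requested entries and any requested non-halting. It is therefore enough to test $\theta=0,\dots,C$, by simulating $T_e$ for $C$ steps. This gives an always-terminating Witness program, computable from $e$.

*Choosing the class.* Fix a $0$-call planner, and consider its run on the programs for $\Pi_e$. Set $y_0=-1$. Given $y_j$, with $j<d$, search for the least integer $y>y_j$ such that

$$\mathbb P\big(\text{the planner halts within } y \text{ steps with output in }(y_j,y]\big)>\frac1{d+1}.$$

If the search ends, call its result $y_{j+1}$. Each of these probabilities can be computed exactly by enumerating coin sequences. Hence $(e,j)\mapsto y_j$, for $1\le j\le d$, is partial computable.

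Kleene's recursion theorem states that, for every partial computable $\psi$, some index $e$ satisfies $\varphi_e=\psi(e,\cdot)$ (Rogers, 1967). Choose such an $e$, so that $\varphi_e(j)=y_j$ as partial functions on $\{1,\dots,d\}$. The number $m$ of signals is then the largest index for which $y_m$ is defined. By (3), success requires an output of at least $t_m>y_m$. There are two cases.

1. If $m<d$, the search for $y_{m+1}$ never ends. Letting $y\to\infty$, the probability of an output above $y_m$ is at most $1/(d+1)$.
2. If $m=d$, each of the $d$ disjoint intervals $(y_j,y_{j+1}]$ receives probability greater than $1/(d+1)$. Less than $1/(d+1)$ remains for outputs above $y_d$.

In both cases, the planner succeeds on $\Pi_e$ with probability at most $1/(d+1)$.

*Always-halting policies.* Suppose every state has a zero-reward action that stays in place. Let the policy with cutoff $\theta$ play it at step $\theta+1$ wherever $\pi^e$ has not halted by step $\theta$. All values are unchanged. For $\theta>C$, the added entries cannot occur in a query whose runtimes are at most $C$, so testing $\theta\le C$ still implements Witness. The rest of the proof is the same.

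**Part 3.** For the planner, find the first $C_0\ge1$ at which Coverage holds. It exists because there are finitely many occupancy measures. The occupancy measure of a table determines whether its value is positive. So if $L_{C_0}=0$, then $V^*=0$ and any policy is optimal.

Otherwise, start the margin planner at $C_0$. All announced levels are positive, so the empty table can be placed before the chain in §A.4. There are then at most $d$ announcements, and the argument of part 1 gives $\min\{1,2^k/d\}$.

For the converse, we again reduce to $k=0$. Modify $T_e$ so that it emits its first signal at time $t_1=1$ and then treats $j=2,\dots,d$ as before. The value $w:=v(\pi^e|_1)$ is positive and independent of $e$. Choose $R$ with $\gamma^R/(1-\gamma)<w$. For each partial map from states to actions, add to $\Pi_e$ the table with those actions and all runtimes equal to $R$. These finitely many tables are suboptimal by Lemma 1(i), and Witness remains computable.

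Coverage is now computable as well, uniformly in $e$. The added tables realize all possible occupancy measures. Those of $\Pi_e(C)$ come from the cutoffs $0,\dots,C$, together with the added tables if $C\ge R$. Both are finite sets of rational vectors that we can compute and compare.

Repeat the choice of $e$, starting from $y_1=0$ and searching for $y_2,\dots,y_d$ with threshold $1/d$. Outputs that name an added table count as failures. Either a search never ends, or $d-1$ disjoint intervals of suboptimal cutoffs each receive probability greater than $1/d$. In both cases, the success probability is at most $1/d$. □

### A.7 Proof of Corollary 9

The case $d=0$ is immediate. Otherwise, suppose a limiting planner always makes at most $d$ announcements. Choose $j$ uniformly from $\{1,\dots,d\}$ and return its $j$th announcement if that occurs. This is a $0$-call planner with success probability at least $1/d$ on every class, contradicting Theorem 8(2). □

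### A.8 Proof of Theorem 10

**Part 1.** Call a table *closed* if its trajectory almost surely stays in its domain. This can be checked by graph reachability. Run the margin planner until a clear budget $C$ at which every table in $\mathcal T_C$ of value $L_C$ is closed. Return a witness for one of these tables.

By (2), $\pi^*|_C$ is one of them. Extending a closed table does not change its value, so $V^*=L_C$ and the output is optimal.

For termination, §A.4 shows that $C=\lceil G(\pi^*)\rceil$ is clear and has $L_C=V^*$. Suppose a feasible table of value $V^*$ were not closed. Its witness is total and collects a positive reward upon leaving the table's domain. The witness would then have value above $V^*$, which is impossible.

**Part 2.** Let $m=n-1$ and $\mathcal S=\{0,\dots,m\}$. Define $\mu_0=\delta_0$ and $\mu_i=\frac12\delta_i+\frac12\mu_{i-1}$, where $\delta_i$ is the point mass at $i$. The initial distribution is $\mu_m$. The two actions are as follows.

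- The action *stay* earns $2^{-m}$ and keeps the state.
- At state $0$, the action *go* earns $1$ and keeps the state. At a state $i\ge1$, it earns $2^{-(i-1)}$ and draws the next state from $\mu_{i-1}$.

Let $\sigma$ play *stay* with runtime one everywhere, so that $v(\sigma)=2^{-m}$. Let $\rho_t$ play *go* everywhere, with runtime $t$ at state $0$ and runtime $2^{i-1}$ at each state $i\ge1$.

Write $U_i$ for the value of $\rho_t$ started from $\mu_i$, and put $x_i=2^{-2^{i-1}}$ for $i\ge1$. The value at state $i\ge1$ is $x_i(2^{-(i-1)}+U_{i-1})$. Hence

$$U_0+1=\frac1{1-2^{-t}},\qquad U_i+2^{-i}=\frac{1+x_i}{2}\big(U_{i-1}+2^{-(i-1)}\big).$$

Since $\prod_{i=1}^m(1+x_i)=2(1-2^{-2^m})$, we obtain

$$v(\rho_t)=2^{-m}\left(2\cdot\frac{1-2^{-2^m}}{1-2^{-t}}-1\right).$$

So $\rho_t$ is better than $\sigma$ when $t<2^m$, and worse when $t>2^m$.

Let $\Pi_0=\{\sigma,\rho_{2^m+1}\}$, and let $\Pi_t=\Pi_0\cup\{\rho_t\}$ for $1\le t<2^m$. Let the Witness for $\Pi_t$ copy the answer for $\Pi_0$ whenever the query can be satisfied in $\Pi_0$. The two oracles then differ only on queries containing the entry $0\mapsto(\textit{go},t)$.

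On $\Pi_0$, the planner returns $\sigma$. If it never queried this entry for some $t<2^m$, it would also return $\sigma$ on $\Pi_t$, where $\sigma$ is suboptimal. It must therefore query every $t\in\{1,\dots,2^m-1\}$, and each query has at most one entry at state $0$. □

### A.9 Proof of Theorem 11

**Upper bound.** At stage $C$, run the first $C$ programs for $C$ steps at every state, and find the observed table of highest value. If this value exceeds all earlier ones, announce the corresponding program and use the value as its tag. Order the tags so that a larger value is a smaller tag. By Theorem 4, they come from a well-order of type $\omega^d+1$, and they can be compared because they are rational.

The whole table of an optimal policy is observed at some finite stage. By then, a program whose observed table has value $V^*$ has been announced. That program is optimal, and no further announcement occurs.

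**Lower bound.** Suppose a planner is correct on every list with ordinal bound $\alpha<\omega^d$. Identify its tags with the ordinals up to $\alpha$. For each $\eta\le\omega^d$, fix a table $p_\eta$ whose value has position $\eta$ in the decreasing enumeration of $\mathcal V$. A smaller index means a larger value.

Set $\eta_0=\omega^d$, and run the planner on the list that repeats $p_{\eta_0}$. It eventually announces an optimal policy, with some tag $\eta_1\le\alpha<\eta_0$.

Inductively, suppose the best value in the current list is $v(p_{\eta_{i-1}})$, and the planner has just announced an optimal policy with tag $\eta_i<\eta_{i-1}$. Keep a finite prefix of the list containing every program it has run or announced. Replace the rest by copies of $p_{\eta_i}$.

The planner behaves identically on the new list up to this moment, but its current announcement is now suboptimal. By correctness, it later announces an optimal policy, with a tag $\eta_{i+1}<\eta_i$. Repeating this step gives an infinite decreasing sequence of ordinals, a contradiction. □
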